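\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\Delta_{FPR}}
\newcommand{\hgap}{\widehat{\Delta}}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}

\title{Equal Opportunity with Partial Feedback by Following the Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online classification in which a label is revealed only after a
positive prediction, and the policy used in each round must nearly equalize the
false positive rates of two groups. Bechavod, Ligett, Roth, Waggoner and Wu
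\cite{BLRWW} showed that an oracle-efficient learner can meet this requirement,
with slack $\tilde O(T^{-1/4})$, at regret $\tilde O(\sqrt T\ln(|\cH|/\delta))$.
We give a short, self-contained proof of their theorem. After an initial
exploration phase, our learner follows the leader on reweighted data. The
weights come from a one-line recursion under which both the bias and the
variance of the loss estimates telescope. The proof uses no contextual bandit
algorithm, and it improves the regret bound to $O(\sqrt{T\ln(|\cH|/\delta)})$
with $O(\log T)$ oracle calls per round.
\end{abstract}

\section{Introduction}

A bank finds out whether an applicant repays only by lending to her, and an
employer finds out how a candidate performs only by hiring him. A learner in
this position has to explore, since a mistaken rejection produces no evidence
that it was a mistake. Exploratory decisions affect real people, so it is
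natural to hold them to the same standard of fairness as all other decisions.

Bechavod et al.~\cite{BLRWW} proved that this is affordable. The equal
opportunity constraint of \cite{HPS} can be enforced in every round, with
regret of order $\sqrt T$, by an algorithm that accesses its hypothesis class
through an ordinary learning oracle. Their proof adapts two substantial tools:
the contextual bandit algorithm of \cite{monster} and the fair classification
reduction of \cite{reductions}. In this paper we ask \emph{how much of this
machinery the theorem needs}, and we find that both tools can be removed.

\subsection{Our Model and Results}

The model is that of \cite{BLRWW}. Examples $(x,y)$ come from an unknown
distribution $\cD$. The label is $y\in\{\pm1\}$, and the features $x$ include a
group $a\in\{\pm1\}$. We are given a finite class $\cH$ of classifiers, and a
\emph{policy} is an element $\pi$ of the set $\Delta(\cH)$ of distributions over
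$\cH$. We write $\pi(x)\in[0,1]$ for the probability that $\pi$ \emph{accepts}
$x$, that is, predicts $+1$. In particular, $h(x)\in\{0,1\}$ for $h\in\cH$.

\begin{definition}[Equalized false positive rates \cite{HPS,BLRWW}]
Let
\[
\gap(\pi)=\E[\pi(x)\mid a=1,\,y=-1]-\E[\pi(x)\mid a=-1,\,y=-1].
\]
A policy $\pi$ is \emph{$\gamma$-EFP} if $|\gap(\pi)|\le\gamma$.
\end{definition}

The learner competes with the most accurate $\gamma$-EFP policy, and may deploy
only $(\gamma+\beta)$-EFP policies, for a small slack $\beta$.

\paragraph{The earlier approach.}
The algorithm of \cite{BLRWW} first accepts everyone for a while, and uses the
labels to define a set $\Pi$ of empirically fair policies. We keep this step.
The difficulty lies in then learning over $\Pi$. They estimate losses by inverse
propensity weighting, and control the variance by repeatedly solving a
feasibility program with one constraint for each policy. This calls for a
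coordinate descent solver and its convergence analysis, a cover of $\Pi$, and a
comparison of empirical and true variances that is uniform over all
distributions on $\Pi$. Each optimization over $\Pi$ is in turn a saddle point
computation for a tightened constraint, followed by a sparsification step.

\paragraph{Our results.}
We prove their main theorem, in a slightly stronger form
(Theorem~\ref{thm:main}), by changing the estimator. Inverse propensity
weighting gives a label observed in round $t$ the weight $w_t(x)$ that solves
$\pi_t(x)w_t(x)=1$. We give up this equation. Instead we record the accumulated
shortfall, and let it set the next weight:
\[
d_t(x)=\sum_{s<t}\bigl(1-\pi_s(x)w_s(x)\bigr),\qquad
w_t(x)=\eta_t\bigl(1+d_t(x)\bigr),
\]
where $\eta_t$ is a step size. The resulting loss estimates favor policies that
accept neglected individuals, and their variance is controlled by the running
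average of this same bias. It therefore suffices to deploy the policy in $\Pi$
with the smallest estimated loss, which we find by binary search. The analysis
of this rule consists of telescoping sums, one martingale bound with a union
bound over classifiers and rounds, and a short induction.

\subsection{Additional Related Work}

Oracle-efficient $\sqrt T$ regret for i.i.d.\ contextual bandits is due to
Dud\'ik et al.~\cite{dudik} and Agarwal et al.~\cite{monster}. From them we take
the principle that only policies with high regret may have high variance, and
the use of induction over rounds to exploit it. They impose this property
through an optimization problem, whereas here it follows from the choice of
weights. More recently, Marinov \cite{marinov} obtained first-order regret
bounds with a rule that is not a mixture of policies, and so need not inherit
their fairness. Banihashem and Hajiaghayi \cite{BH} handle adversarial losses,
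given auxiliary samples of the contexts. The one-sided feedback model itself is
the ``apple tasting'' model of \cite{apple}.

Our estimator has several precedents. Exploring through optimistically biased
estimates is the idea of implicit exploration \cite{IX}, and geometric
resampling \cite{GR} replaces an inverse propensity by a waiting time. Xu and
Zeevi \cite{XZ} evaluate all past policies at the current context and use a
potential argument for each context separately, as we do. They assume
realizability and a regression oracle. The shortfall $d_t$ is a virtual queue,
and tracking its square is the usual drift calculation \cite{neely}. To our
knowledge, the weight recursion above and the resulting analysis of
follow-the-leader are new.

The steps that concern fairness are standard. The exploration phase and the use
of mixtures of two classifiers come from \cite{BLRWW}. That the Lagrangian is a
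cost-sensitive objective is observed in \cite{reductions}. Searching for a
single multiplier and mixing the two solutions that bracket it is a classical
device (see, e.g., \cite{JV}), and a search over one multiplier is used for fair
classification in \cite{omnifair}.

\section{Additional Preliminaries}

We assume that $\cH$ contains the two constant classifiers. We fix a horizon
$T\ge2$ and a confidence parameter $\delta\in(0,1)$, and set
\[
L=\ln(8|\cH|T/\delta)\ge1,\qquad p=\min_{j\in\{\pm1\}}\Prob(a=j,\,y=-1).
\]

\paragraph{The Online Setting:}
In round $t$ the learner commits to a policy $\pi_t$, and an independent example
$(x_t,y_t)\sim\cD$ arrives. The learner sees $x_t$, draws a classifier from
$\pi_t$, and outputs its prediction $\hat y_t\in\{\pm1\}$. It sees $y_t$ only if
$\hat y_t=+1$. The learner is \emph{$\gamma$-EFP($\delta$)} if, with probability
at least $1-\delta$, all of $\pi_1,\dots,\pi_T$ are $\gamma$-EFP.

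\paragraph{Regret:}
Let $\err(\pi)$ be the misclassification probability of $\pi$ on $\cD$, and let
$\pi_\gamma$ minimize it among $\gamma$-EFP policies. The learner's
(pseudo-)regret is
$\sum_{t=1}^T(\err(\pi_t)-\err(\pi_\gamma))$.\footnote{Comparing instead with
the realized loss of the best $\gamma$-EFP policy in hindsight adds only
$O(\sqrt{T\ln|\cH|})$ in expectation, by Hoeffding's inequality and a union
bound over $\cH$.} Writing $z=\Ind{y=-1}$, we have
\[
\err(\pi)=\Prob(y=+1)+\ell(\pi),\qquad\text{where}\qquad
\ell(\pi)=\E[\pi(x)(2z-1)].
\]
So we may measure regret with $\ell$ in place of $\err$.

\paragraph{Cost Sensitive Classification Oracles:}
Given points $x_i$ and real costs $c_i$, a \emph{CSC oracle} returns an
$h\in\cH$ that minimizes $\sum_i c_ih(x_i)$. This is the oracle of \cite{BLRWW}
with all rejection costs set to zero. An algorithm is \emph{oracle-efficient} if
it uses polynomially many oracle calls, classifier evaluations and arithmetic
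operations.

\paragraph{Tail Bounds:}
We use two results without proof. The first is Hoeffding's inequality: the
average of $n$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than
$u$ with probability at most $2e^{-2nu^2}$. The second is Chernoff's bound: a
binomial variable with mean $m$ is below $m/2$ with probability at most
$e^{-m/8}$.

\section{Oracle-Efficient Algorithm}\label{sec:alg}

The algorithm has an exploration phase of $T_0$ rounds, followed by an adaptive
phase. Its guarantee is the following.

\begin{theorem}\label{thm:main}
Suppose $p>0$. For every $\gamma\ge0$ and $T_0\in\{1,\dots,T\}$, the algorithm
below is oracle-efficient and makes $O(\log T)$ oracle calls per round. With
probability at least $1-\delta$, every policy it deploys is $(\gamma+\beta)$-EFP
for $\beta=4\sqrt{L/(pT_0)}$, and its regret is at most $T_0+312\sqrt{TL}$.

In particular, if $p=\Omega(1)$, $\delta\le1/\sqrt T$ and
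$T_0=\lceil\sqrt T\rceil$, then the algorithm is $(\gamma+\beta)$-EFP($\delta$)
with $\beta=O(\sqrt{\ln(|\cH|/\delta)}/T^{1/4})$, and its expected regret is
$O(\sqrt{T\ln(|\cH|/\delta)})$.
\end{theorem}

\begin{remark}
The second paragraph implies Theorem~3.1 of \cite{BLRWW}. That theorem has the
same slack and regret $\tilde O(\sqrt T\ln(|\cH|/\delta))$, and it also assumes
that $\cH$ contains the classifiers that predict $a$ and $-a$.
\end{remark}

\begin{remark}
Varying $T_0$ recovers their tradeoff between fairness and regret. Any slack
$\beta>0$ is attained by $T_0=\min\{T,\lceil16L/(p\beta^2)\rceil\}$, at regret
$O(L/(p\beta^2)+\sqrt{TL})$. For constant $p$ and $\beta=T^{-\alpha}$ with
$\alpha\in[1/4,1/2]$, this is $O(T^{2\alpha}L)$. False negative rates and
statistical parity are handled by changing the conditioning events in $\gap$,
in its estimate, and in $p$.
\end{remark}

\paragraph{Algorithm.}
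\begin{enumerate}
\item Accept the first $T_0$ arrivals. Let $n_j$ be the number of them with
$a=j$ and $y=-1$, and let $n=\min\{n_1,n_{-1}\}$. Let $\hgap(\pi)$ be the value
of $\gap(\pi)$ on the empirical distribution of these $T_0$ examples, and let
$\epsilon=\sqrt{2L/n}$. (If $n=0$, take $\hgap\equiv0$ and $\epsilon=1$.) Define
\[
\Pi=\{\pi\in\Delta(\cH):|\hgap(\pi)|\le\gamma+\epsilon\}.
\]
\item Renumber the remaining rounds $t=1,\dots,T-T_0$. In round $t$, deploy a
policy $\pi_t\in\Pi$ with
\begin{equation}\label{eq:leader}
S_t(\pi_t)\le\min_{\pi\in\Pi}S_t(\pi)+1,\qquad\text{where}\qquad
S_t(\pi)=\sum_{s<t}c_s\,\pi(x_s).
\end{equation}
Then record the observable cost
\[
c_t=2\,w_t(x_t)\,\Ind{\hat y_t=+1,\ y_t=-1}-1 .
\]
Here the functions $w_t$ are defined pointwise in $x$ by
\begin{equation}\label{eq:weights}
d_1=0,\qquad w_t=\eta_t(1+d_t),\qquad d_{t+1}=d_t+1-\pi_tw_t,\qquad
\eta_t=\frac1{\sqrt{tL}}.
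\end{equation}
\end{enumerate}

\paragraph{Analysis.}
The argument has three steps.
\begin{itemize}
\item First, we check that $\Pi$ is fair, contains the benchmark, and can be
searched with the oracle.
\item Next, we derive deterministic inequalities for the weights, and use them
to compare $S_t$ with the true loss.
\item Finally, we substitute this comparison into \eqref{eq:leader} to bound the
regret.
\end{itemize}
We begin by deducing the theorem from the results of these steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:regret} conditionally on the exploration data. Its
conclusion and that of Lemma~\ref{lem:explore} hold together with probability at
least $1-\delta$. Assume that they do.

\textbf{Fairness:} Accepting everyone is $0$-EFP. All later policies lie in
$\Pi$, so they are $(\gamma+\beta)$-EFP.

\textbf{Regret:} Exploration contributes at most $T_0$. Since
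$\pi_\gamma\in\Pi$, the adaptive phase contributes at most $312\sqrt{TL}$.

\textbf{Efficiency:} On every run, $\gamma+\epsilon\ge1/\sqrt T$, and
$\sum_s|c_s|\le2T^{3/2}$ by Lemma~\ref{lem:weights}(a). So
Lemma~\ref{lem:oracle} solves \eqref{eq:leader} with $O(\log T)$ oracle calls,
each on at most $T$ points, and returns a mixture of at most two classifiers.
The function $w_t$ is needed only at $x_t$. Running \eqref{eq:weights} at that
point takes $O(t)$ operations and evaluations of stored classifiers.

For the second paragraph, the failure event adds at most $\delta T\le\sqrt T$ to
the expected regret. Also $L\le4\ln(|\cH|/\delta)$, because $T\le\delta^{-2}$
and $|\cH|\ge2$.
\end{proof}

\subsection{Step 1: A Fair Policy Class and Its Oracle}

The following two lemmas are routine. Their proofs are in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:explore}
With probability at least $1-3\delta/4$, the set $\Pi$ contains every
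$\gamma$-EFP policy, and every member of $\Pi$ is $(\gamma+\beta)$-EFP for
$\beta=4\sqrt{L/(pT_0)}$.
\end{lemma}

\begin{lemma}\label{lem:oracle}
Let $S(\pi)=\sum_sc_s\pi(x_s)$, let $B\ge\max\{1,\sum_s|c_s|\}$, and let
$b=\gamma+\epsilon$. With $O(\log(2+B/b))$ oracle calls one can find a policy
$\hat\pi\in\Pi$, supported on at most two classifiers, such that
$S(\hat\pi)\le\min_{\pi\in\Pi}S(\pi)+1$.
\end{lemma}

\subsection{Step 2: The Adaptive Weights}

The next lemma holds at every point $x$ and for every sequence of policies. We
omit $x$ from the notation.

\begin{lemma}\label{lem:weights}
For every $t$ and every nonincreasing sequence $\kappa_s\ge0$,
\[
\text{\rm(a)}\ \ 0\le w_t\le\sqrt{t/L},\qquad
\text{\rm(b)}\ \ \sum_{s\le t}\kappa_s\pi_sw_s\le\sum_{s\le t}\kappa_s,\qquad
\text{\rm(c)}\ \ \sum_{s\le t}\pi_sw_s^2\le2\sum_{s\le t}w_s .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, $d_{s+1}=(1-\eta_s\pi_s)(1+d_s)$, and the first factor
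lies in $[0,1]$. Hence $0\le d_t\le t-1$, which gives (a). It also follows that
\[
d_{s+1}^2\le(1-\eta_s\pi_s)(1+d_s)^2\le d_s^2+2(1+d_s)-\eta_s\pi_s(1+d_s)^2 .
\]
The recursion itself, and this inequality multiplied by $\eta_s$, read
\[
\pi_sw_s=1+(d_s-d_{s+1}),\qquad
\pi_sw_s^2\le2w_s+\eta_s(d_s^2-d_{s+1}^2).
\]
Any nonnegative sequence $u_s$ with $u_1=0$ satisfies
\[
\sum_{s\le t}\kappa_s(u_s-u_{s+1})
=\sum_{s=2}^t(\kappa_s-\kappa_{s-1})u_s-\kappa_tu_{t+1}\le0 .
\]
Taking $u_s=d_s$ proves (b). Taking $u_s=d_s^2$ and $\kappa_s=\eta_s$ proves (c).
\end{proof}

Below, $\E$ integrates over a fresh example $(x,y)\sim\cD$, with the policies
and weight functions held fixed. Define
\[
V_t(\pi)=2\,\E[z\,\pi(x)\,w_t(x)]\ge0,\qquad
\bar V_t(\pi)=\frac1t\sum_{s<t}V_s(\pi).
\]
The first quantity measures the bias of $S_t(\pi)$, and the second controls its
variance.

\begin{lemma}\label{lem:estimate}
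With probability at least $1-\delta/4$, for all $t\le T-T_0$ and all
$\pi\in\Delta(\cH)$,
\begin{equation}\label{eq:estimate}
\Bigl|\,\eta_tS_t(\pi)-\sqrt{t/L}\;\ell(\pi)+V_t(\pi)\Bigr|
\le\tfrac14\bar V_t(\pi)+18 .
\end{equation}
\end{lemma}

\begin{proof}
The functions $S_t$, $\ell$, $V_t$ and $\bar V_t$ are linear in $\pi$, so it
suffices to treat single classifiers. Fix $h\in\cH$ and $t$. Let
$X_s=c_sh(x_s)$, and let $\E_s$ denote expectation given the history before
round $s$, which determines $\pi_s$ and $w_s$. Given this history and
$(x_s,y_s)$, the learner accepts with probability $\pi_s(x_s)$. Therefore
\[
\E_sX_s=\E[h\,(2z\pi_sw_s-1)],\qquad
\E_sX_s^2\le1+4\,\E[h\,z\,\pi_sw_s^2].
\]
Sum over $s<t$. For the means, use the identity
$\sum_{s<t}\pi_sw_s=t-1-d_t=t-w_t/\eta_t$. For the second moments, use
Lemma~\ref{lem:weights}(c). This gives
\begin{equation}\label{eq:moments}
\sum_{s<t}\E_sX_s=t\,\ell(h)-\frac{V_t(h)}{\eta_t}+\E[h],\qquad
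\sum_{s<t}\E_sX_s^2\le t\bigl(1+4\bar V_t(h)\bigr).
\end{equation}
Put $M=\sum_{s<t}(X_s-\E_sX_s)$. By the identity in \eqref{eq:moments}, the left
side of \eqref{eq:estimate} at $h$ is at most $\eta_t|M|+1$.

If $t\le L$, then $|X_s|\le1$ by Lemma~\ref{lem:weights}(a), so
$\eta_t|M|\le2$ and \eqref{eq:estimate} holds. If $t>L$, then
$|X_s|\le2\sqrt{t/L}$, and we use the standard argument for Freedman's
inequality \cite{freedman}. Let $\lambda=\frac1{16}\sqrt{L/t}$. Since
$e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_se^{\pm\lambda X_s}\le\exp\bigl(\pm\lambda\E_sX_s+\lambda^2\E_sX_s^2\bigr).
\]
Hence, for either sign, $\exp(\pm\lambda M-\lambda^2\sum_{s<t}\E_sX_s^2)$ has
mean at most $1$. By Markov's inequality and \eqref{eq:moments}, with
probability at least $1-2e^{-L}$,
\[
\eta_t|M|\le\eta_t\Bigl(\lambda t\bigl(1+4\bar V_t(h)\bigr)+\frac L\lambda\Bigr)
=\tfrac1{16}+\tfrac14\bar V_t(h)+16,
\]
which gives \eqref{eq:estimate}. A union bound over $h$ and $t$ costs
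$2|\cH|Te^{-L}=\delta/4$.
\end{proof}

\subsection{Step 3: Regret Analysis}

Let $\pi^*$ minimize $\ell$ over $\Pi$, and write
$\Reg(\pi)=\ell(\pi)-\ell(\pi^*)$.

\begin{theorem}\label{thm:regret}
With probability at least $1-\delta/4$,
$\sum_{t=1}^{T-T_0}\Reg(\pi_t)\le312\sqrt{TL}$.
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:estimate}. For $\pi\in\Pi$, put
$\rho_t(\pi)=\sqrt{t/L}\,\Reg(\pi)$. This is nonnegative and nondecreasing in
$t$. Multiply \eqref{eq:leader} by $\eta_t\le1$ and apply \eqref{eq:estimate} on
both sides. For every $\pi\in\Pi$ we obtain
\begin{equation}\label{eq:compare}
\rho_t(\pi_t)+V_t(\pi)\le\rho_t(\pi)+V_t(\pi_t)
+\tfrac14\bar V_t(\pi_t)+\tfrac14\bar V_t(\pi)+37 .
\end{equation}
The deployed policies have small bias on average. Indeed, multiplying
Lemma~\ref{lem:weights}(b) by $2z$ and taking expectations gives, for
nonincreasing $\kappa_s\ge0$,
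\begin{equation}\label{eq:played}
\sum_{s\le t}\kappa_sV_s(\pi_s)\le2\sum_{s\le t}\kappa_s .
\end{equation}

We show by induction on $t$ that
\begin{equation}\label{eq:key}
\tfrac12\rho_t(\pi_t)+V_t(\pi)\le\tfrac32\rho_t(\pi)+V_t(\pi_t)+76
\qquad\text{for all }\pi\in\Pi .
\end{equation}
Suppose this holds in all rounds $s<t$. Sum those inequalities, drop the terms
$\rho_s(\pi_s)\ge0$, and divide by $t$. Using $\rho_s(\pi)\le\rho_t(\pi)$ and
\eqref{eq:played} with $\kappa_s=1$, we get
\[
\bar V_t(\pi)\le2\rho_t(\pi)+78\qquad\text{for all }\pi\in\Pi .
\]
(For $t=1$ this holds because $\bar V_1=0$.) Substituting this bound for both
$\bar V_t(\pi_t)$ and $\bar V_t(\pi)$ in \eqref{eq:compare} gives
\eqref{eq:key}.

Now take $\pi=\pi^*$ in \eqref{eq:key}. As $\rho_t(\pi^*)=0$ and
$V_t(\pi^*)\ge0$, we have $\rho_t(\pi_t)\le2V_t(\pi_t)+152$. By
\eqref{eq:played} with $\kappa_s=\sqrt{L/s}$,
\[
\sum_t\Reg(\pi_t)\le\sum_t\sqrt{L/t}\,\bigl(2V_t(\pi_t)+152\bigr)
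\le156\sum_{t\le T}\sqrt{L/t}\le312\sqrt{TL}.\qedhere
\]
\end{proof}

\appendix

\section{Missing Proofs for Section~\ref{sec:alg}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Condition on the groups and labels of the exploration examples, and suppose
$n\ge1$. The $n_j$ negative examples of group $j$ are then i.i.d.\ draws from
$\cD$ given $a=j$ and $y=-1$. By Hoeffding's inequality, except with probability
$4|\cH|e^{-L}\le\delta/2$, both empirical false positive rates of every
$h\in\cH$ are within $\sqrt{L/(2n)}=\epsilon/2$ of the true ones. By linearity,
$|\hgap(\pi)-\gap(\pi)|\le\epsilon$ for all policies $\pi$. This inequality is
trivial when $n=0$. So $\Pi$ contains every $\gamma$-EFP policy, and its members
are $(\gamma+2\epsilon)$-EFP.

If $\beta\ge1$, every policy is $(\gamma+\beta)$-EFP and we are done. Otherwise
$pT_0>16L$. By Chernoff's bound, $n\ge pT_0/2$ except with probability
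$2e^{-pT_0/8}\le\delta/4$, and in that case
$2\epsilon\le4\sqrt{L/(pT_0)}=\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
The quantity $\hgap(h)$ is a weighted sum of the values of $h$ on exploration
examples. So for any $\theta$, one oracle call returns a classifier $h_\theta$
that minimizes $S+\theta\hgap$ over $\cH$, and hence over $\Delta(\cH)$.

If $|\hgap(h_0)|\le b$, return $h_0$. Otherwise we may assume $\hgap(h_0)>b$,
since negating $\hgap$ does not change $\Pi$. At $\theta=B/b$, comparison with
the classifier that rejects everyone gives
$S(h_\theta)+\theta\hgap(h_\theta)\le0$, and so $\hgap(h_\theta)\le B/\theta=b$.
Bisect the interval $[0,B/b]$, keeping endpoints $\theta<\theta'$ with
$\hgap(h_\theta)>b\ge\hgap(h_{\theta'})$, until $\theta'-\theta\le1/2$. This
takes $O(\log(2+B/b))$ calls. Return the mixture $\hat\pi$ of $h_\theta$ and
$h_{\theta'}$ that has $\hgap(\hat\pi)=b$. It lies in $\Pi$.

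Since $|\hgap|\le1$, the objectives at $\theta$ and $\theta'$ differ by at most
$1/2$ everywhere. So both classifiers, and therefore $\hat\pi$, minimize
$S+\theta\hgap$ to within $1$. For every $\pi\in\Pi$ we conclude that
\[
S(\hat\pi)+\theta b\le S(\pi)+\theta\hgap(\pi)+1\le S(\pi)+\theta b+1.\qedhere
\]
\end{proof}

\end{document}
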